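# The Minimal Penalty for M-Estimation-Based Regression Clustering over a List of Partitions

Claude

*Autonomous unpublished manuscript*

The criterion MR-C of Rao, Wu, and Shao estimates the number of regression models by penalizing a convex discrepancy. We find how large the penalty for one extra class must be for consistency over every nonrandom list of $N_n$ partitions that contains the true one, where $\log N_n=o(n)$. We assume independent identically distributed errors, the usual conditions of M-estimation, and a nondegenerate design with an intercept. If the discrepancy of an error has an exponential moment, the threshold is $\kappa\log N_n$ for consistency in probability (when $N_n\to\infty$) and $\kappa\log(nN_n)$ for strong consistency, and we identify $\kappa$. Otherwise no multiple of these quantities suffices. For Huber's discrepancy and power tails of index $\alpha>1$, the threshold has order $\min(N_n,n)^{1/\alpha}$ for lists of polynomial size. For superpolynomial lists and penalties convex in the number of classes, it is an explicit constant times $n^{1/\alpha}\{\log N_n/\log(n/\log N_n)\}^{1-1/\alpha}$.

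## 1. Introduction

Regression clustering divides a sample into groups, each of which follows its own linear model (Späth [1]). The number of groups usually has to be estimated. Shao and Wu [2] did this with a penalized sum of squares. Rao et al. [3] replaced the square by a convex discrepancy function in order to gain robustness, and called the resulting criterion MR-C. Qian et al. [4] review these methods and their computation.

The result of [3] compares two sequences of partitions. A given nested sequence with the wrong number of classes eventually loses to the true one, provided that the penalty grows faster than $\log\log n$ and more slowly than $n$. Remark 4.3 of [3] observes that the argument does not extend to all partitions at once. Indeed, unrestricted optimization over partitions is a known source of asymptotic bias (Bryant and Williamson [5]). This leaves the range in between: what penalty is needed to compare $N_n$ partitions simultaneously?

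Related questions have been studied in other settings. Birgé and Massart [6] found minimal penalties for Gaussian least squares; see Arlot [7] for later work. For variable selection, Kim et al. [8] gave sufficient penalties that depend on the tails of the errors, and Kim and Jeon [9] gave sufficient conditions that cover Huber's function. For standardized sums over intervals, Shao [10] found an exact non-Gaussian constant, and Kabluchko and Wang [11] and Mikosch and Račkauskas [12] found limit laws under light and heavy tails. Fearnhead and Rigaill [13] showed that a change-point criterion with an unbounded loss gives a sufficiently extreme outlier a segment of its own.

We determine the worst-case threshold for MR-C over nonrandom lists of subexponential size that contain the true partition, under the assumptions of Section 3. Theorem 4.1 treats a general convex discrepancy. Its constant $\kappa$ is the reciprocal of the best rate in the *central condition* of van Erven et al. [14]. That condition is a known tool for upper bounds; here it also gives the matching lower bound. The constant can exceed the usual variance correction of M-estimation by an arbitrarily large factor.

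For Huber's function and power tails, $\kappa$ is infinite. Theorem 4.2 gives the threshold in this case when the tail index exceeds one. It includes the exact constant when the list is superpolynomial and the penalty is convex in the number of classes. Both theorems use tail bounds for the gain of an M-estimator that hold uniformly over all designs and sample sizes and have optimal exponents (Lemma A.2). To our knowledge, these results are new.

Section 2 defines the problem and Section 3 states the assumptions. Section 4 contains the two theorems and their proofs, and Section 5 gives examples. The supporting lemmas are proved in the appendix.

## 2. Notation and preliminaries

Object $j$ has a nonrandom label $i(j)\in\{1,\ldots,k_0\}$, a nonrandom vector $\mathbf x_j\in\mathbb R^p$, and a response
$$y_j=\mathbf x_j'\boldsymbol\beta_{0,i(j)}+e_j. \tag{2.1}$$
The vectors $\boldsymbol\beta_{0i}$ are distinct, and the $e_j$ are independent copies of a random variable $e$. The true partition $\Pi_0$ of $\{1,\ldots,n\}$ has components $\mathcal O_i=\{j\le n:i(j)=i\}$.

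Fix $K>k_0$. For a partition $\Pi=\{\mathcal C_1,\ldots,\mathcal C_k\}$ with $k\le K$ nonempty classes, the criterion MR-C is
$$R_n(\Pi)=\sum_{s=1}^k\min_{\boldsymbol\beta}\sum_{j\in\mathcal C_s}\rho(y_j-\mathbf x_j'\boldsymbol\beta)+q(k)A_n, \tag{2.2}$$
where $q$ is strictly increasing. Let $\widehat{\boldsymbol\beta}_s$ be a minimizer in $\mathcal C_s$. The price of the first superfluous class is
$$D_n=\{q(k_0+1)-q(k_0)\}A_n.$$

An *$N_n$-list* is a nonrandom family $\mathcal F_n$ of at most $N_n$ such partitions, one of which is $\Pi_0$. It may depend on the covariates and the labels. We write $\widehat k_n$ for the number of classes of a minimizer of $R_n$ over $\mathcal F_n$, with ties broken arbitrarily.

Put
$$h_t(u)=\rho(u)-\rho(u-t),\qquad \omega(t)=\min(t^2,|t|).$$
For a vector $\mathbf t$, put $H(\mathbf t)=\sum_jh_{t_j}(e_j)$ and $\Omega(\mathbf t)=\sum_j\omega(t_j)$.

The fitted shifts of $\Pi$ are $\widehat t_j=\mathbf x_j'(\widehat{\boldsymbol\beta}_s-\boldsymbol\beta_{0,i(j)})$ for $j\in\mathcal C_s$. The vector $\widehat{\mathbf t}$ lies in the space $V_\Pi$ of vectors that are linear in $\mathbf x_j$ on each set $\mathcal C_s\cap\mathcal O_i$. This space is nonrandom and has dimension at most $Kk_0p$. In terms of the *gain* $G(\Pi)=H(\widehat{\mathbf t})$,
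$$R_n(\Pi)-R_n(\Pi_0)=G(\Pi_0)-G(\Pi)+\{q(k)-q(k_0)\}A_n. \tag{2.3}$$
For a finite set $S$, let $\Delta(S)=\max_{\boldsymbol\beta}\sum_{j\in S}h_{\mathbf x_j'\boldsymbol\beta}(e_j)\ge0$. Then
$$G(\Pi_0)=\sum_i\Delta(\mathcal O_i)\ge0,\qquad G(\Pi)\le\sum_{s,i}\Delta(\mathcal C_s\cap\mathcal O_i). \tag{2.4}$$
The last inequality is the refinement step of [3].

For a nonempty set $B$ that contains no whole component, $\Pi_B$ denotes the partition with the $k_0+1$ classes $B,\mathcal O_1\setminus B,\ldots,\mathcal O_{k_0}\setminus B$. The letter $C$ denotes constants that may change from line to line.

## 3. Assumptions

Let $\psi$ be a subgradient of $\rho$. The following are our *standing assumptions*.

**(A)** For some $a_0>0$, $|\mathcal O_i|\ge a_0n$ for all $i$ and all large $n$.

**(B1)** $\rho$ is convex on $\mathbb R$.

**(B2)** $\mathrm E\rho(e)$ is finite.

**(C1)** $\psi$ is almost surely continuous at $e$, $\mathrm E\psi(e)=0$, and $\sigma^2=\mathrm E\psi^2(e)>0$. For some $a>0$, $\mathrm E\psi(e+u)=au+o(|u|)$ as $u\to0$.

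**(C2)** For some $h_0>0$, $\sup_u\{\psi(u+h_0)-\psi(u)\}<\infty$.

**(C3)** For some $s>0$, $\mathrm E\exp\{s|\psi(e)|\}<\infty$.

**(X\*)** The first coordinate of each $\mathbf x_j$ is 1. For every $\delta>0$ there is $\varepsilon>0$ such that, for all large $n$ and all unit vectors $\mathbf v$, at most $\delta n$ indices $j\le n$ satisfy $|\mathbf x_j'\mathbf v|<\varepsilon$ or $|\mathbf x_j|>1/\varepsilon$.

**(Z\*)** $A_n\to\infty$, $A_n=o(n)$, $N_n\ge2$, and $\log N_n=o(n)$.

*Remark 3.1.* Assumptions (A)–(C3) are taken from [3], with a single error law and $\sigma^2>0$, and without unimodality. Assumption (X\*) replaces the design conditions of [3]. It holds in the location model. By the uniform law of large numbers for half-spaces, it also holds almost surely when the nonconstant covariates are sampled independently from a density.

Theorem 4.2 needs one further assumption.

**(P)** For some $c>0$, $\rho(u)-c|u|$ is bounded. For some $\alpha>1$, the limits
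$$\lambda_+=\lim_{u\to\infty}u^\alpha P(e>u),\qquad \lambda_-=\lim_{u\to\infty}u^\alpha P(e<-u)$$
exist and are finite, and $\lambda=\max(\lambda_+,\lambda_-)>0$.

The first part of (P) covers Huber's function with tuning constant $c$, and the absolute value. By convexity, it implies $|\psi|\le c$.

We record some consequences of the standing assumptions. By (C1), $\psi$ takes both signs, so $\rho$ grows at least linearly in both directions. After adding a constant, we may suppose that $\min\rho=0$. By convexity and (C2),
$$h_t(u)=\int_0^t\psi(u-s)\,ds\le t\psi(u),\qquad |\psi(u-s)-\psi(u)|\le C(1+|s|). \tag{3.1}$$
The function $g(t)=-\mathrm Eh_t(e)$ is convex and equals $at^2/2+o(t^2)$ near zero. We can therefore fix $c_1>0$ such that
$$2c_1\omega(t)\le g(t)\le Ct^2,\qquad \rho(u)\ge4c_1|u|-C. \tag{3.2}$$
The last inequality, applied to $u-t$ and to $u$, gives
$$h_t(u)+c_1\omega(t)\le2\rho(u)+C-3c_1|t|. \tag{3.3}$$
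Under (P) we have $c_1\le c/4$ and $|h_t(u)|\le c|t|$. Hence, for all sufficiently large $|t|$,
$$h_t(u)+c_1\omega(t)\le\begin{cases}-c|t|/8,&|u|\le|t|/4,\\ 8c|u|,&|u|>|t|/4.\end{cases} \tag{3.4}$$

Finally, define $\kappa$ by
$$\frac1\kappa=\sup\big\{\eta\ge0:\ \mathrm E\exp\{\eta h_t(e)\}\le1\text{ for all }t\in\mathbb R\big\}. \tag{3.5}$$

*Remark 3.2.* The condition in (3.5) is the central condition of [14] for the location problem. As $t\to0$, the expectation equals $1+\eta(\eta\sigma^2-a)t^2/2+o(t^2)$, so $\kappa\ge\sigma^2/a>0$. By Fatou's lemma, the supremum is attained. By Lemma A.1, $\kappa<\infty$ if and only if $\mathrm E\exp\{\varepsilon\rho(e)\}<\infty$ for some $\varepsilon>0$.

## 4. Limiting behavior of MR-C over a list

**Theorem 4.1.** *Suppose that the standing assumptions hold. The value $\kappa=\infty$ is allowed.*

*(i) Let $N_n\to\infty$. If $\liminf D_n/\log N_n>\kappa$, then $P(\widehat k_n=k_0)\to1$ for every sequence of $N_n$-lists. If $\limsup D_n/\log N_n<\kappa$, there are $N_n$-lists for which, almost surely, $\widehat k_n=k_0+1$ for all large $n$.*

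*(ii) If $\liminf D_n/\log(nN_n)>\kappa$, then for every sequence of $N_n$-lists, almost surely, $\widehat k_n=k_0$ for all large $n$. If $\limsup D_n/\log(nN_n)<\kappa$, there are $N_n$-lists for which, almost surely, $\widehat k_n=k_0+1$ infinitely often.*

**Theorem 4.2.** *Suppose that the standing assumptions and (P) hold.*

*(i) Let $\log N_n=O(\log n)$. Then $P(\widehat k_n=k_0)\to1$ for every sequence of $N_n$-lists if and only if $A_n/\min(N_n,n)^{1/\alpha}\to\infty$.*

*(ii) Let $\log N_n/\log n\to\infty$, and put*
$$\gamma=\frac{\alpha(2-2^{1/\alpha})}{\alpha-1},\qquad \Gamma_n=c\gamma(\lambda n)^{1/\alpha}\left\{\frac{\log N_n}{\log(n/\log N_n)}\right\}^{1-1/\alpha}. \tag{4.1}$$
*If $q$ is convex and $\liminf D_n/\Gamma_n>1$, then $P(\widehat k_n=k_0)\to1$ for every sequence of $N_n$-lists. If $\limsup D_n/\Gamma_n<1$, there are $N_n$-lists for which $P(\widehat k_n=k_0+1)\to1$.*

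We first separate the two ways in which a partition $\Pi\in\mathcal F_n$ with $k$ classes can be wrong.

*Case 1: $k>k_0$.* By (2.3) and (2.4), $\Pi$ loses to $\Pi_0$ whenever
$$G(\Pi)<\{q(k)-q(k_0)\}A_n. \tag{4.2}$$
The right side is at least $D_n$. If $q$ is convex, it is at least $(k-k_0)D_n$.

*Case 2: $k<k_0$.* In any partition with at most $K$ classes, each $\mathcal O_i$ has at least $a_0n/K$ objects in some class $\mathcal C_{s(i)}$. We call these classes *principal*. Apply Lemma A.4 with $\varepsilon$ smaller than $a_0/K$ and smaller than half of every distance between two true parameters. It gives $\delta>0$ such that, almost surely for large $n$, every $\Pi\in\mathcal F_n$ satisfies
$$G(\Pi)\ge-\delta n\ \Longrightarrow\ |\widehat{\boldsymbol\beta}_{s(i)}-\boldsymbol\beta_{0i}|\le\varepsilon\text{ for all }i,\text{ and the }s(i)\text{ are distinct}. \tag{4.3}$$
Thus $k<k_0$ forces $G(\Pi)<-\delta n$. Since $A_n=o(n)$, all such partitions eventually lose to $\Pi_0$.

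For the sufficiency statements, it therefore remains to verify (4.2) over the list.

### Proof of Theorem 4.1

*Sufficiency.* Here $\kappa<\infty$. For $0<\eta<1/\kappa$, Lemma A.2(a) bounds $\mathrm E\exp\{\eta\Delta(S)\}$ uniformly in $S$. The terms in the last sum of (2.4) are independent, so
$$P\Big(\max_{\Pi\in\mathcal F_n}G(\Pi)\ge D_n\Big)\le CN_n\exp(-\eta D_n).$$
For $\eta$ close enough to $1/\kappa$, this tends to zero in (i) and is summable in (ii).

*The lists in (i).* Choose $\eta>1/\kappa$ such that the upper limit in the hypothesis is less than $1/\eta$. There is a $t$ for which the cumulant generating function $\Lambda$ of $h_t(e)$ satisfies $\Lambda(\eta)\in(0,\infty]$. Let $\Lambda^*\ge0$ be its Legendre transform. Since $\Lambda(\eta)=\sup_z\{\eta z-\Lambda^*(z)\}$, there are positive numbers $z,I,I'$ with
$$\Lambda^*(z)<I<I'<\eta z.$$
Let $U_l=\sum_{j\le l}h_t(e_j)$. Cramér's theorem [15, Corollary 2.2.19] states that $l^{-1}\log P(U_l\ge lz)\to-\inf_{z'\ge z}\Lambda^*(z')$. Hence
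$$P(U_l\ge lz)\ge\exp(-lI)\quad\text{for large }l. \tag{4.4}$$
Put $M=\lceil\exp(lI')\rceil$, and let $U^*$ be the maximum of $M$ independent copies of $U_l$. On the event $U^*<lz$, bound $U^*$ below by the first copy. This gives
$$\mathrm EU^*\ge lzP(U^*\ge lz)-\mathrm E|U_l|\,\{1-\exp(-lI)\}^{M-1}=lz-o(1).$$
Fix $l$ so large that $\mathrm EU^*>\eta^{-1}\log M$.

By (A) and (X\*), for some $L$ the set $\{j:i(j)=1,\ |\mathbf x_j|\le L\}$ has positive lower density. Assign its elements alternately to two sets $\mathcal Q_1$ and $\mathcal Q_2$. Cut $\mathcal Q_1$ into consecutive blocks of $l$ objects, and arrange these in consecutive groups of $M$ blocks. Put
$$v_n=\lfloor\log(N_n-1)/\log M\rfloor=o(n).$$
Let $\mathcal B_n$ consist of the $M^{v_n}\le N_n-1$ sets obtained by taking one block from each of the first $v_n$ groups. For large $n$, these are proper subsets of $\mathcal O_1$. The list consists of $\Pi_0$ and the partitions $\Pi_B$ with $B\in\mathcal B_n$.

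Consider any $\Pi_B$ with $B\subset\mathcal Q_1\cup\mathcal Q_2$. Give $B$ the parameter $\boldsymbol\beta_{01}+(t,0,\ldots,0)'$, and give the other classes the estimates $\widehat{\boldsymbol\beta}_{0i}$ fitted under $\Pi_0$. By (3.1),
$$G(\Pi_B)-G(\Pi_0)\ge\sum_{j\in B}h_t(e_j)-L|\widehat{\boldsymbol\beta}_{01}-\boldsymbol\beta_{01}|\sum_{j\in B}|\psi(e_j)|. \tag{4.5}$$
By Lemma A.4, $\widehat{\boldsymbol\beta}_{01}\to\boldsymbol\beta_{01}$ almost surely.

Now let $B\in\mathcal B_n$ take from each group the block with the largest sum of $h_t(e_j)$. By the strong law, the first sum in (4.5) is $v_n\mathrm EU^*+o(v_n)$. The second is $O(v_n)$, since it is at most the sum over all blocks in the first $v_n$ groups. Almost surely for large $n$, therefore,
$$G(\Pi_B)-G(\Pi_0)\ge\{1-o(1)\}\eta^{-1}\log N_n>D_n.$$
All members of the list other than $\Pi_0$ have $k_0+1$ classes. This proves (i).

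*The lists in (ii).* We add a moving window, as in the Erdős–Rényi law [16]. Choose $\eta$ for the hypothesis of (ii), and keep the construction above. Cut $\mathcal Q_2$ into consecutive windows $W_\nu$ of size $\lceil\log(\nu+1)/I'\rceil$, and put $n_\nu=\max W_\nu$. Positive lower density gives $\log n_\nu\sim\log\nu$.

The events
$$\sum_{j\in W_\nu}h_t(e_j)\ge z|W_\nu| \tag{4.6}$$
are independent. By (4.4), their probabilities are at least $1/\nu$ for large $\nu$, so infinitely many occur almost surely. Also, (C3), Markov's inequality, and the Borel–Cantelli lemma give $\sum_{j\in W_\nu}|\psi(e_j)|=O(\log\nu)$ almost surely.

At $n=n_\nu$, let the list consist of $\Pi_0$ and the partitions $\Pi_{B\cup W_\nu}$ with $B\in\mathcal B_n$, where $B$ is empty if $v_n=0$. At other values of $n$, use $\Pi_0$ alone. Apply (4.5) to $B\cup W_\nu$, with $B$ chosen as before. The set $B$ contributes at least $\eta^{-1}\log N_n-o(\log(nN_n))$ to the first sum. When (4.6) holds, the window contributes at least $\eta^{-1}\log\nu$. The subtracted term is $o(\log(nN_n))$. Hence the difference of the gains exceeds $D_n$ infinitely often. ∎

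### Proof of Theorem 4.2

By Lemma A.2(b), $G(\Pi_0)=O_P(1)$. By (P),
$$\mathrm E\big[|e|\,1\{|e|>T\}\big]\le CT^{1-\alpha}. \tag{4.7}$$
Let $T\le n$ be large. Lemmas A.1(c) and A.3, together with (3.4), show that with probability at least $1-n^{-2}$, every $\Pi\in\mathcal F_n$ satisfies
$$G(\Pi)+c_1\Omega(\widehat{\mathbf t})\le\frac{CT\log(nN_n)}{\log T}+8c\sum_{j\le n}|e_j|\,1\{|e_j|>T/4\}. \tag{4.8}$$
The first term on the right alone bounds the contribution of the coordinates with $|\widehat t_j|\le T$.

*Part (i).* For those $n$ with $N_n\le n$, (2.4) and Lemma A.2(b) give
$$P\Big(\max_{\Pi\in\mathcal F_n}G(\Pi)\ge D_n\Big)\le CN_nD_n^{-\alpha}.$$
For the other $n$, (4.7) and (4.8) with $T=n^{1/\alpha}$ give $\max_\Pi G(\Pi)=O_P(n^{1/\alpha})$. This proves sufficiency.

Conversely, suppose that $A_n\le C\min(N_n,n)^{1/\alpha}$ along a subsequence. List $\Pi_0$ and the partitions $\Pi_{\{j\}}$ with $j\le\min(N_n-1,n)$. A singleton can be fitted exactly, so $G(\Pi_{\{j\}})\ge c|e_j|-C$. Along the subsequence, the probability that one of these $j$ has $c|e_j|>2D_n$ stays away from zero. Since $D_n\to\infty$ and $G(\Pi_0)=O_P(1)$, so does $P(\widehat k_n=k_0+1)$.

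*Notation for part (ii).* Put
$$r=\log N_n,\qquad m=\frac r{\log(n/r)},\qquad b=\Big(\frac{\lambda n}m\Big)^{1/\alpha}.$$
Then $m$ and $b$ tend to infinity and are $o(n)$, and
$$r\sim m\log(n/m)\sim\alpha m\log b,\qquad nb^{1-\alpha}=mb/\lambda,\qquad \Gamma_n=c\gamma mb. \tag{4.9}$$
By (X\*), the set $\mathcal X_n=\{j\le n:|\mathbf x_j|\le\sqrt b\}$ has $n-o(n)$ elements. With $w_\tau(z)=|z|-|z-\tau|$, we have
$$h_t(u)=cb\,w_{t/b}(u/b)+O(1)\quad\text{uniformly in }t,u. \tag{4.10}$$
Let $Z$ be a Pareto variable with $P(Z>z)=z^{-\alpha}$ for $z\ge1$. Its median $\tau_*=2^{1/\alpha}$ minimizes $\mathrm E|Z-\tau|$, so
$$\max_\tau\mathrm Ew_\tau(Z)=\mathrm Ew_{\tau_*}(Z)=2\int_1^{\tau_*}\alpha z^{-\alpha}\,dz=\gamma. \tag{4.11}$$

*The lists in (ii).* We spend the list on naming the largest errors, an idea also used for low-rate compression by No and Weissman [17]. By reflection, assume $\lambda=\lambda_+$. Fix $\varepsilon>0$, and put $m'=\lfloor m/(1+\varepsilon)\rfloor$ and $b'=(1+\varepsilon)b$. List $\Pi_0$ and all $\Pi_B$ with $1\le|B|\le m'$. By (4.9), the size of this list is at most
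$$(3n/m')^{m'}=\exp\{(1+o(1))r/(1+\varepsilon)\}\le N_n$$
for large $n$.

Take $B=\{j\in\mathcal X_n:e_j>b'\}$. Then $|B|/m\to(1+\varepsilon)^{-\alpha}$ in probability. Since $\alpha>1$, $\Pi_B$ belongs to the list with probability tending to one.

Give $B$ the parameter $\boldsymbol\beta_{01}+(\tau_*b',0,\ldots,0)'$, and give the other classes their true parameters. The shifts on $B$ are $\tau_*b'+O(\sqrt b)$. Given $B$, the variables $e_j/b'$, $j\in B$, are independent, and their common law converges to that of $Z$. As $w_{\tau_*}$ is bounded and continuous,
$$G(\Pi_B)\ge cb'|B|\{\gamma+o_P(1)\}=\{(1+\varepsilon)^{1-\alpha}+o_P(1)\}\Gamma_n.$$
For small $\varepsilon$, this exceeds $D_n+G(\Pi_0)$ with probability tending to one.

*Sufficiency in (ii).* Fix $\varepsilon\in(0,1)$. The constants $C$ below do not depend on $\varepsilon$. All bounds hold simultaneously for the partitions $\Pi\in\mathcal F_n$ with $G(\Pi)\ge0$ and $d=k-k_0\ge1$, which are the only ones that can violate (4.2).

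*Step 1: few shifts are large.* Use (4.8) with $T=b$, then (4.7), (4.9), and Markov's inequality. With probability at least $1-\varepsilon-o(1)$, we obtain $\Omega(\widehat{\mathbf t})\le Cmb/\varepsilon$. We work on this event. The set
$$J=\{j:|\widehat t_j|>\varepsilon b\}$$
then has at most $Cm/\varepsilon^2$ elements.

*Step 2: small shifts gain little.* Use the statement after (4.8) with $T=\varepsilon b$. With probability tending to one, the coordinates outside $J$ contribute at most $C\varepsilon mb$ to $G(\Pi)$. By (3.4), a coordinate in $J$ contributes a positive amount only if it belongs to
$$J'=\{j\in J:|e_j|>\varepsilon b/4\}.$$

*Step 3: the list locates at most about $m$ large errors.* By the counting bound (A.3), $J$ belongs to a nonrandom family of at most $N_nn^C=\exp\{(1+o(1))r\}$ sets. Consider a fixed set of at most $Cm/\varepsilon^2$ objects. The probability that more than $(1+\varepsilon)m$ of them have $|e_j|>\varepsilon b/4$ is at most
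$$2^{Cm/\varepsilon^2}(C\varepsilon^{-\alpha}m/n)^{(1+\varepsilon)m}=\exp\{-(1+\varepsilon+o(1))r\}.$$
Hence $|J'|\le(1+\varepsilon)m$, apart from an event of probability $o(1)$.

*Step 4: the principal classes gain little.* By (4.3), there are $k_0$ distinct principal classes, and on them $|\widehat t_j|\le C|\mathbf x_j|$. For large $n$, their members in $J$ therefore lie outside $\mathcal X_n$. By (3.4), these members contribute at most
$$8c\sum_{j\le n,\ j\notin\mathcal X_n}|e_j|\,1\{|e_j|>\varepsilon b/4\}.$$
This bound does not depend on $\Pi$, and its mean is $o(mb)$ by (4.7) and (4.9).

*Step 5: the other $d$ classes.* Put $\theta=\gamma(1-1/\alpha)$ and
$$\Theta_n=\sup_{\boldsymbol\beta}\sum_{j\le n}\big\{w_{\tau_j(\boldsymbol\beta)}(e_j/b)-\theta\big\}_+,\qquad \tau_j(\boldsymbol\beta)=\frac{\mathbf x_j'(\boldsymbol\beta-\boldsymbol\beta_{0,i(j)})}b. \tag{4.12}$$
By (4.10) and $w\le\theta+(w-\theta)_+$, the members of $J'$ in these classes contribute at most
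$$cb(\theta|J'|+d\Theta_n)+O(m).$$
Lemma A.5 gives $\Theta_n\le\{\gamma/\alpha+o_P(1)\}m$.

Adding the contributions and using $\theta+d\gamma/\alpha\le d\gamma$, we obtain
$$G(\Pi)\le(d+C\varepsilon)\Gamma_n$$
for all these partitions, with probability at least $1-\varepsilon-o(1)$. For all sufficiently small $\varepsilon$, the right side is eventually less than $dD_n$. Since $q$ is convex, (4.2) follows. Letting $\varepsilon\to0$ completes the proof. ∎

*Remark 4.3.* Theorem 4.1 shows how far the result of [3] extends under our assumptions. If $\kappa<\infty$, the condition $A_n/\log\log n\to\infty$ of [3] gives consistency in probability over all lists of size $(\log n)^{O(1)}$. If $\log N_n/\log\log n\to\infty$, some penalty satisfying that condition fails. This happens even though each competitor $\Pi_B$ in part (i), with $B$ fixed, forms a nested sequence in $n$.

Part (ii) with $N_n=2$ shows that nestedness cannot be dropped from [3]. A single competitor that is not nested already raises the penalty needed for strong consistency to $\kappa\log n$.

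*Remark 4.4.* For any penalty satisfying (Z\*), take $\log N_n\sim\sqrt{nA_n}$ in Theorem 4.1(i). It follows that, almost surely for large $n$, $\Pi_0$ does not minimize $R_n$ over all partitions. Thus the difficulty noted in [3, Remark 4.3] cannot be removed by a different proof.

*Remark 4.5.* A lower bound on the class sizes removes the effect of heavy tails. Suppose that the $\mathbf x_j$ are bounded and that all classes of all listed partitions have at least $\delta n$ objects, for a fixed $\delta>0$. By Lemma A.4, the fitted shifts of the partitions with $G(\Pi)\ge0$ are eventually bounded by a constant. Lemmas A.1(a) and A.3 then give $\max_\Pi G(\Pi)=O(\log(nN_n))$ almost surely. For such lists, $A_n/\log(nN_n)\to\infty$ gives strong consistency under the standing assumptions alone.

*Remark 4.6.* The thresholds refer to the worst list of a given size, and a particular list may need less. Lists constructed from the responses are not covered. When $\kappa=\infty$ and (P) fails, we have shown that no multiple of $\log N_n$ suffices, but we have not found the exact threshold.

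## 5. Examples

The examples below are analytic. Each is subject to the standing assumptions.

(i) *Least squares.* For $\rho(u)=u^2/2$, we have $h_t(e)=te-t^2/2$. Hence
$$\kappa=\sup_{t\ne0}2t^{-2}\log\mathrm E\exp(te),$$
which is the two-sided form of the constant of Shao [10].

(ii) *A correct likelihood.* If $e$ has density proportional to $\exp(-\rho)$, then $\mathrm E\exp\{h_t(e)\}=1$ for all $t$. Jensen's inequality excludes $\eta>1$ in (3.5), so $\kappa=1$.

(iii) *Huber's function with normal errors.* Let $c=1.345$, as in the simulations of [3], and let $e$ have the standard normal density $\varphi$. Both $\varphi\exp(\rho)$ and $\exp(-\rho)$ are even and nonincreasing on $[0,\infty)$. Their convolution $\mathrm E\exp\{h_t(e)\}$ is therefore largest at $t=0$. With Remark 3.2, this gives $0.86<\sigma^2/a\le\kappa\le1$.

(iv) *Slight contamination.* In (iii), replace a fraction $\varepsilon>0$ of the error law by a Laplace law of scale $s$. For $t>c$,
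$$\mathrm E\exp\{\eta h_t(e)\}\ge\exp\{\eta\rho(t)\}P(e>t)\ge\frac\varepsilon2\exp\{\eta(ct-c^2/2)-t/s\}.$$
Thus $cs\le\kappa<\infty$, however small $\varepsilon$ is. Meanwhile $\sigma^2/a$ approaches its value in (iii) as $\varepsilon\to0$. A penalty calibrated by $\sigma^2/a$ can therefore be too small by any factor.

(v) *Student errors.* For Huber's function and $t$ errors with two degrees of freedom, $\alpha=2$ and $\lambda=1/2$. Consistency over all lists of $n$ partitions already requires $A_n/\sqrt n\to\infty$. For superpolynomial lists and linear $q$, the threshold is
$$\Gamma_n=2c(\sqrt2-1)\left\{\frac{n\log N_n}{\log(n/\log N_n)}\right\}^{1/2}.$$
The Cauchy errors simulated in [3] violate (B2) and lie outside both theorems.

## Appendix

The standing assumptions hold throughout. For $\eta>0$ and $1\le T\le\infty$, let $\mathrm M(\eta,T)$ denote the condition
$$\mathrm E\exp\big[\eta\{h_t(e)+c_1\omega(t)\}\big]\le1\quad\text{for all real }t\text{ with }|t|\le T. \tag{A.1}$$
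By Jensen's inequality, it remains true when $\eta$ is decreased.

**Lemma A.1.** *(a) For each finite $T$, $\mathrm M(\eta,T)$ holds for some $\eta>0$.*

*(b) The following are equivalent: $\kappa<\infty$; $\mathrm E\exp\{\varepsilon\rho(e)\}<\infty$ for some $\varepsilon>0$; $\mathrm M(\eta_0,\infty)$ holds for some $\eta_0>0$.*

*(c) Under (P), there is $c_2>0$ such that $\mathrm M(c_2T^{-1}\log T,\,T)$ holds for all large $T$.*

*Proof.* (a) For $|t|\le T$, (3.1) gives $|h_t(e)|\le|t|Y$ with $Y=|\psi(e)|+CT$. Hence
$$\mathrm E\exp\{\eta h_t(e)\}\le1-2\eta c_1\omega(t)+\eta^2t^2\,\mathrm E[Y^2\exp(\eta TY)].$$
By (C3) and $t^2\le T\omega(t)$, this is at most $1-\eta c_1\omega(t)$ for small $\eta$.

(b) Let $\eta=1/\kappa>0$. On the event $|e-t|\le1$, we have $h_t(e)\ge\rho(e)-C$ and $\rho(e)\ge4c_1|t|-C$. Therefore (3.5) gives
$$\mathrm E\big[\exp\{\eta\rho(e)/2\}\,1\{|e-t|\le1\}\big]\le C\exp(-2\eta c_1|t|).$$
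Summing over the integers $t$ proves the second condition. That condition and (3.3) give the inequality in (A.1) with $\eta=\varepsilon/2$ for all large $|t|$, and (a) covers the remaining $t$. The third condition clearly implies the first.

(c) Put $\eta=c_2T^{-1}\log T$, where $2cc_2<\alpha$, and $\xi=h_t(e)+c_1\omega(t)$. Then $|\xi|\le2c|t|$ and $\mathrm E\xi\le-c_1\omega(t)$. Let $\delta=\min\{1/(2c),\,c_1/(4c^2)\}$, and take $T$ so large that $\eta\le\delta$.

If $\eta|t|\le\delta$, then $|\eta\xi|\le1$ and $\eta t^2\le\delta\omega(t)$. Thus
$$\mathrm E\exp(\eta\xi)\le1-\eta c_1\omega(t)+4c^2\eta^2t^2\le1.$$
If $\delta/\eta<|t|\le T$, then (3.4) and (P) give, for large $T$,
$$\mathrm E\exp(\eta\xi)\le\exp(-c\delta/8)+T^{2cc_2}P\{|e|>\delta/(4\eta)\}=\exp(-c\delta/8)+o(1)<1.\qquad∎$$

The next lemma uses the familiar localization by convexity (see Hjort and Pollard [18]). Working with the fitted values instead of the coefficients makes the bounds independent of the design. The link between leverage and tail behavior used in part (b) goes back at least to He et al. [19].

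**Lemma A.2.** *For every finite set $S$, all nonrandom vectors $\mathbf x_j\in\mathbb R^p$, and all $u\ge1$:*

*(a) if $\kappa<\infty$, then $P\{\Delta(S)>u\}\le Cu^{3p}\exp(-u/\kappa)$;*

*(b) under (P), $P\{\Delta(S)>u\}\le Cu^{-\alpha}$.*

*Here $C$ depends only on $p$, $\rho$, and the law of $e$.*

Neither $1/\kappa$ nor $\alpha$ can be increased, as (4.4) and the singletons respectively show.

*Proof.* It suffices to treat large $u$. Let $V=\{(\mathbf x_j'\boldsymbol\beta)_{j\in S}:\boldsymbol\beta\in\mathbb R^p\}$, with orthonormal basis $\mathbf v_1,\ldots,\mathbf v_d$. We may assume $1\le d\le p$. The function $H$ is concave on $V$, and $H(\mathbf 0)=0$. Let $\mathbb B_R$ be the centered Euclidean ball of radius $R\ge1$ in $V$.

Consider one of the points $\mathbf t=\pm2\sqrt d\,R\mathbf v_l$, and write
$$H(\mathbf t)=\sum_jt_j\psi(e_j)+\sum_j\xi_j.$$
By (C1) and (C3), there is $s_0>0$ such that $\mathrm E\exp\{s\psi(e)\}\le\exp(Cs^2)$ for $|s|\le s_0$. Hence $\mathrm E\exp\{-s_0\sum_jt_j\psi(e_j)/|\mathbf t|\}\le C$. The first sum is therefore at least $-CR^2$, except with probability $C\exp(-R)$.

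By (3.1) and (3.2), $|\xi_j|\le CR|t_j|$ and $\sum_j\mathrm E\xi_j\ge-CR^2$. By Hoeffding's inequality, the second sum is at least $-CR^3$, except with probability $\exp(-R)$.

The convex hull of these $2d$ points contains $\mathbb B_{2R}$. So, outside an event of probability $C\exp(-R)$, concavity gives $H\ge-CR^3$ on $\mathbb B_{2R}$. Since $H(\mathbf t)\le-H(-\mathbf t)$, we also have $|H|\le CR^3$ there. A concave function with this bound is $CR^2$-Lipschitz on $\mathbb B_R$.

Choose nonrandom nets $\mathcal N$ in $\mathbb B_R$ and $\mathcal N'$ in its boundary sphere, with mesh equal to the reciprocal of this Lipschitz constant and with at most $CR^{3p}$ points each. If $\Delta(S)>u$, then either $H>u$ somewhere in $\mathbb B_R$ or, by concavity, $H>0$ somewhere on the sphere. On the sphere, $\Omega(\mathbf t)\ge\sum_jt_j^2/R=R$. Outside the exceptional event, $\Delta(S)>u$ therefore implies
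$$\max_{\mathcal N}H>u-1\quad\text{or}\quad\max_{\mathcal N'}(H+c_1\Omega)>c_1R-1. \tag{A.2}$$

(a) Markov's inequality, with (3.5) and $\mathrm M(\eta_0,\infty)$, gives
$$P\{\Delta(S)>u\}\le C\exp(-R)+CR^{3p}\{\exp(-u/\kappa)+\exp(-\eta_0c_1R)\}.$$
Take $R$ to be a sufficiently large constant multiple of $u$.

(b) Take $R=u\max(1,1/c_1)$. Then (A.2) implies $H+c_1\Omega>u-1$ at some point of the nets. Put $T=\delta u$, where $\delta=c_2/(6p+2\alpha)$.

The maximum of $t_j^2$ over $\mathbb B_R$ is $R^2\sum_lv_{lj}^2$, and these maxima sum to $dR^2$. Thus at most $pR^2/T^2\le C$ coordinates can exceed $T$ in absolute value anywhere on $\mathbb B_R$. Except with probability $Cu^{-\alpha}$, all the corresponding errors satisfy $|e_j|\le T/4$. By (3.4), every term of $H+c_1\Omega$ with $|t_j|>T$ is then negative.

At a fixed net point, Lemma A.1(c) shows that the sum of the remaining terms exceeds $u-1$ with probability at most
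$$\exp\{-c_2(u-1)T^{-1}\log T\}\le T^{-3p-\alpha}.$$
A union bound over the nets finishes the proof. ∎

We next recall a standard counting fact. An arrangement of $M$ hyperplanes in $\mathbb R^d$ produces at most $(2M+1)^d$ sign patterns, by induction from the recursion $f(M,d)\le f(M-1,d)+2f(M-1,d-1)$. Cut the real line into $L$ intervals, and record the interval containing each coordinate of a vector. On an affine subspace of $\mathbb R^n$ of dimension at most $d$, the number of possible records is therefore at most
$$(2nL)^d. \tag{A.3}$$

**Lemma A.3.** *Let $n\ge2$ and $1\le T\le n$, and suppose that $\mathrm M(\eta,T)$ holds. With probability at least $1-n^{-2}$, all $\Pi\in\mathcal F_n$ and $\mathbf t\in V_\Pi$ satisfy*
$$\sum_{j:|t_j|\le T}\{h_{t_j}(e_j)+c_1\omega(t_j)\}\le\frac{\log N_n+C\log n}\eta+Y_n(T),$$
*where*
$$Y_n(T)=2c_1+\frac1n\sum_{j\le n}\sup_{|s|\le T}|\psi(e_j-s)|.$$
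*For fixed $T$, $Y_n(T)=O(1)$ almost surely. Under (P), $Y_n(T)\le2c_1+c$ for all $T$.*

*Proof.* Replace the coordinates with $|t_j|>T$ by zero, and round the others toward zero to multiples of $1/n$. The value of $H+c_1\Omega$ at the new vector differs from the left side by at most $Y_n(T)$. By (A.3), the new vectors form a nonrandom set of size at most $N_nn^C$. For each of them, (A.1) gives $P(H+c_1\Omega>z)\le\exp(-\eta z)$. A union bound proves the inequality. The bounds on $Y_n(T)$ follow from (3.1) and the strong law, and from $|\psi|\le c$. ∎

**Lemma A.4.** *For every $\varepsilon>0$ there is $\delta>0$ such that, almost surely for large $n$, the following holds. If $\Pi\in\mathcal F_n$, $G(\Pi)\ge-\delta n$, and $|\mathcal C_s\cap\mathcal O_i|\ge\varepsilon n$, then $|\widehat{\boldsymbol\beta}_s-\boldsymbol\beta_{0i}|\le\varepsilon$.*

*Proof.* Fix $T$. By Lemmas A.1(a) and A.3 and the Borel–Cantelli lemma, the coordinates with $|\widehat t_j|\le T$ contribute at most $o(n)$ to $G(\Pi)+c_1\Omega(\widehat{\mathbf t})$, almost surely and uniformly over the list. By (3.3), the others contribute at most
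$$\sum_{j\le n}\{2\rho(e_j)+C-3c_1T\}_+.$$
Apply (B2) and the strong law, and let $T\to\infty$ through the integers. This gives $G(\Pi)+c_1\Omega(\widehat{\mathbf t})\le o(n)$, almost surely and uniformly over the list.

Suppose that $|\mathcal C_s\cap\mathcal O_i|\ge\varepsilon n$ and $|\widehat{\boldsymbol\beta}_s-\boldsymbol\beta_{0i}|>\varepsilon$. By (X\*), there is $\varepsilon'>0$, not depending on $n$ or $\Pi$, such that at least $\varepsilon n/2$ coordinates satisfy $|\widehat t_j|\ge\varepsilon'$. Hence
$$G(\Pi)\le o(n)-c_1\varepsilon\omega(\varepsilon')n/2.$$
Take $\delta=c_1\varepsilon\omega(\varepsilon')/4$. ∎

**Lemma A.5.** *In the setting of Theorem 4.2(ii), the quantity (4.12) satisfies $\Theta_n\le\{\gamma/\alpha+o_P(1)\}m$.*

*Proof.* Put $f_\tau(z)=\{w_\tau(z)-\theta\}_+$ and $z_j=e_j/b$. Let $\mu$ be the measure on $\mathbb R\setminus\{0\}$ with
$$\mu(z,\infty)=(\lambda_+/\lambda)z^{-\alpha},\qquad \mu(-\infty,-z)=(\lambda_-/\lambda)z^{-\alpha}\qquad(z>0).$$
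We first show that
$$\int f_\tau\,d\mu\le\gamma/\alpha\quad\text{for all }\tau. \tag{A.4}$$
The function $f_\tau$ vanishes when $|\tau|\le\theta$, and the two signs of $\tau$ are treated alike. For $\tau>\theta$, it is positive exactly on $(z_0,\infty)$, where $z_0=(\tau+\theta)/2$. With $v=z_0^{-\alpha}$, (4.11) gives
$$\int f_\tau\,d\mu\le v\,\mathrm E\{w_\tau(z_0Z)-\theta\}\le\gamma v^{1-1/\alpha}-\theta v.$$
Since $v^{1-1/\alpha}\le1/\alpha+(1-1/\alpha)v$ and $\theta=\gamma(1-1/\alpha)$, (A.4) follows.

Note that $0\le f_\tau(z)\le|z|$ and that $f_\tau(z)$ is 1-Lipschitz in $\tau$. It vanishes if $|z|\le\theta$ or $|\tau|\ge2|z|$. Fix $L>\theta$ and $\delta>0$. The terms of $\Theta_n$ with $|z_j|>L$ total at most $\sum_j|z_j|\,1\{|z_j|>L\}$, whose mean is at most $CmL^{1-\alpha}$.

It remains to treat $S=\{j\le n:\theta<|z_j|\le L\}$. Put $\mu_L=\mu\{\theta<|z|\le L\}\in(0,2\theta^{-\alpha}]$. Then $|S|/m\to\mu_L$ in probability. Given $S$, the $z_j$ with $j\in S$ are independent, and their common law converges to the normalized restriction of $\mu$ to $\{\theta<|z|\le L\}$.

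For $j\in S$, replace $\tau_j(\boldsymbol\beta)$ by zero if its absolute value exceeds $2L$. Otherwise round it toward zero to a multiple of $\delta$. This changes the sum over $S$ by at most $\delta|S|$. By (A.3), as $\boldsymbol\beta$ varies there are $O(|S|^p)$ rounded vectors, and they are determined by $S$.

The rounded coordinates take values in a fixed finite set. So, by (A.4), each term has conditional mean at most $\gamma/(\alpha\mu_L)+o(1)$, uniformly. The terms lie in $[0,L]$. Hoeffding's inequality and a union bound now show that, with probability tending to one,
$$\sup_{\boldsymbol\beta}\sum_{j\in S}f_{\tau_j(\boldsymbol\beta)}(z_j)\le|S|\left(\frac\gamma{\alpha\mu_L}+3\delta\right).$$
Apply Markov's inequality to the terms with $|z_j|>L$, and let $\delta\to0$ and $L\to\infty$. ∎

## References

[1] H. Späth, "A fast algorithm for clusterwise linear regression," *Computing*, vol. 29, pp. 175–181, 1982.

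[2] Q. Shao and Y. Wu, "A consistent procedure for determining the number of clusters in regression clustering," *Journal of Statistical Planning and Inference*, vol. 135, pp. 461–476, 2005.

[3] C. R. Rao, Y. Wu, and Q. Shao, "An M-estimation-based procedure for determining the number of regression models in regression clustering," *Journal of Applied Mathematics and Decision Sciences*, Article ID 37475, 2007.

[4] G. Qian, Y. Wu, D. Ferrari, P. Qiao, and F. Hollande, "Semisupervised clustering by iterative partition and regression with neuroscience applications," *Computational Intelligence and Neuroscience*, Article ID 4037380, 2016.

[5] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, pp. 273–281, 1978.

[6] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probability Theory and Related Fields*, vol. 138, pp. 33–73, 2007.

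[7] S. Arlot, "Minimal penalties and the slope heuristics: a survey," arXiv:1901.07277, 2019.

[8] Y. Kim, S. Kwon, and H. Choi, "Consistent model selection criteria on high dimensions," *Journal of Machine Learning Research*, vol. 13, pp. 1037–1057, 2012.

[9] Y. Kim and J.-J. Jeon, "Consistent model selection criteria for quadratically supported risks," *The Annals of Statistics*, vol. 44, pp. 2467–2496, 2016.

[10] Q.-M. Shao, "On a conjecture of Révész," *Proceedings of the American Mathematical Society*, vol. 123, pp. 575–582, 1995.

[11] Z. Kabluchko and Y. Wang, "Limiting distribution for the maximal standardized increment of a random walk," *Stochastic Processes and their Applications*, vol. 124, pp. 2824–2867, 2014.

[12] T. Mikosch and A. Račkauskas, "The limit distribution of the maximum increment of a random walk with regularly varying jump size distribution," *Bernoulli*, vol. 16, pp. 1016–1038, 2010.

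[13] P. Fearnhead and G. Rigaill, "Changepoint detection in the presence of outliers," *Journal of the American Statistical Association*, vol. 114, pp. 169–183, 2019.

[14] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," *Journal of Machine Learning Research*, vol. 16, pp. 1793–1861, 2015.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd edition, Springer, New York, NY, USA, 1998.

[16] P. Erdős and A. Rényi, "On a new law of large numbers," *Journal d'Analyse Mathématique*, vol. 23, pp. 103–111, 1970.

[17] A. No and T. Weissman, "Rateless lossy compression via the extremes," arXiv:1406.6730, 2014.

[18] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," technical report, 1993; arXiv:1107.3806.

[19] X. He, J. Jurečková, R. Koenker, and S. Portnoy, "Tail behavior of regression estimators and their breakdown points," *Econometrica*, vol. 58, pp. 1195–1214, 1990.
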